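# Keyless Attack Detection by Transmission-Energy Modulation: First-Order Optimal Delay for Moderate Energy Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly forged measurements can be detected in a networked control system with a lossy sensor link. Mohammadi, Dey and Naha analysed this problem for a constant transmission energy and a known Gaussian attacker. We keep their channel model, in which the attacker replaces packet contents but cannot influence which packets arrive. Our attacker, however, is adaptive and sees all past and present signals, and there is no secret key. We allow every defence that leaves the nominal closed loop unchanged, including those with data-dependent energy. The shortest time within which every forgery of size at least $\Delta$ can be detected with probability $1-\beta$ is

$$
(1+o(1))\left[\frac{\log^*(1/\Delta)}{\bar\delta}+\frac{\ln(1/\beta)}{\theta}\right].
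$$

Here $\bar\delta$ is the arrival probability and $\theta$ is an explicit capacity determined by the energy budget. The formula holds as $\Delta\to0$ with $\ln^5(1/\beta)\le\ln(1/\Delta)$, when the inverse false-alarm probability is superlinear and subexponential in the delay. It requires $\theta$ to be positive and at most half the entropy of one arrival. For larger budgets, our bounds differ by at most a factor of two.

## I. INTRODUCTION

A networked control system (NCS) acts on the measurements delivered to it, so an adversary who rewrites them can steer the plant. Even very small alterations matter. In an unstable plant, an injection that follows an unstable mode can start arbitrarily small and grow without bound, while the residuals remain almost nominal [2].

Mohammadi, Dey and Naha [1] combine observation encoding against an eavesdropper with watermarking against a separate attacker. They find that transmission energy acts in opposite directions on the two threats. Lower energy hastens the *critical event*, at which the eavesdropper misses a packet that the user receives. Higher energy improves their divergence bound for attack detection.

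In their model, the energy does not depend on the data, and forged packets undergo the same losses as genuine ones. We remove the first restriction and keep the second. The arrival pattern then becomes a noisy signal that the sensor can shape and the attacker cannot alter. We determine how much protection this signal can give, even when the attacker is also a perfect eavesdropper.

### A. Related Work

**Data Deception Attacks.** Physical watermarking tests the measurements against an excitation hidden from the attacker [3], [4], and it has been combined with sequential detection [1], [5]. Deliberate packet drops serve as a watermark in [6]. Data-dependent energy is used in [7] to improve estimation. Integrity codes [8] use on–off signalling against an attacker who cannot cancel a transmission.

**Keyless Authentication.** The closest results come from cryptography. Building on the repeated hashing of Gemmell and Naor [9], Naor, Segev and Smith [10] authenticate long messages in an iterated-logarithmic number of rounds. They show that about $2\log_2(1/\beta)$ noiseless authenticated bits are necessary and sufficient. Sending these bits through a channel code gives a forgery exponent of half the capacity.

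Jiang [11] considers a noisy authenticated channel alongside an insecure two-way channel, and proves that the $\log^*$ round complexity is optimal up to an additive constant. The substitution exponent proved for that protocol is below a quarter of the capacity. Tu and Lai [12] study exponents in a different model, where security rests on the attacker's channel being unable to imitate the sender's.

The appearance of $\log^*$ in authentication is therefore known. Those protocols, however, are asynchronous and use long replies from the receiver. Here time is slotted, the only reply is an acknowledgement, and a forgery acts back on the sensor through the plant.

We borrow repeated hashing from [9], [10], the use of timing in place of interaction from [13], and the use of channel noise as common randomness from [14]. Our lower bound combines an iterated counting argument, in the spirit of [11], with the hypothesis-testing view of authentication [15].

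### B. Our Contributions

The following results hold in the model of Section II and the asymptotic regimes of Section IV.

1. We construct a keyless defence that leaves the nominal control performance unchanged. Its forgery exponent is the full capacity $\theta$ whenever $\theta$ is at most half the arrival entropy. This is twice the exponent given by [10] with separate channel coding.
2. We prove a lower bound for all admissible packet formats, energy policies and detectors. A single attack imposes the sum of the two delay terms, and the bound matches the construction in the above range.
3. For arrival probabilities above $1/2$ and a fixed small energy surplus, we show that $\theta$ increases as the nominal energy decreases. When the second delay term dominates, lower energy thus hastens both detection and the critical event.

### C. Organisation of the Paper

Section II gives the models and Section III the defence. Section IV states the bounds, Section V evaluates their constants, and Section VI concludes. All proofs are in the Appendix.

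### D. Notation

Let $h$ be the binary entropy in nats. Let $D(q)$ be the Kullback–Leibler divergence (KLD) of Bernoulli$(q)$ from Bernoulli$(\bar\delta)$. The number of applications of $\log_2$ needed to bring $x$ to at most $1$ is $\log^*x$. We write $x^+=\max\{x,0\}$. Implied constants may depend on the plant, the controller, $\bar\delta$, the budget and fixed tolerances.

## II. PRELIMINARIES: SYSTEM AND THREAT MODELS

### A. Plant Model

As in [1], the plant is

$$
\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf B(\mathbf u_t+\mathbf e_t)+\mathbf w_t,\qquad \mathbf y_t=\mathbf C\mathbf x_t+\mathbf v_t\in\mathbb R^p. \tag{1}
$$

The initial state and the zero-mean i.i.d. sequences $\mathbf w,\mathbf v,\mathbf e$ are Gaussian and mutually independent. The three sequences have covariances $\mathbf Q\succeq0$, $\mathbf R\succ0$ and $\boldsymbol\Sigma_e\succeq0$. The receiver generates the optional watermark $\mathbf e_t$. The measurement $\mathbf y_0$ is public.

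### B. Lossy Channel Model

In slot $t\ge1$, the sensor sends a packet with energy $E_t\in[0,\infty)$. Given everything generated so far, the packet arrives ($\delta_t=1$) with probability

$$
q_t=1-e^{-E_t}.
$$

This is the law of [1] in normalised units. As there, it does not depend on the packet length. The bit $\delta_t$ is acknowledged reliably.

Fix an arrival probability $\bar\delta\in(0,1)$. Constant-energy transmission needs the nominal energy $E_0=-\ln(1-\bar\delta)$. For a budget $\bar E>E_0$, define $a\in(\bar\delta,1)$, $\theta$ and $\theta_0$ by

$$
-\frac{\bar\delta}{a}\ln(1-a)=\bar E,\qquad
\theta=h(\bar\delta)-\frac{\bar\delta}{a}h(a),\qquad
\theta_0=\min\Big\{\theta,\frac{h(\bar\delta)}2\Big\}. \tag{2}
$$

**Lemma 1 (Capacity of the arrival pattern).** *If a random variable $q\in[0,1)$ satisfies $\mathbb E[q]=\bar\delta$ and $\mathbb E[-\ln(1-q)]\le\bar E$, then $\mathbb E[D(q)]\le\theta$. Equality holds when $q=a$ with probability $\bar\delta/a$ and $q=0$ otherwise.*

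*Proof:* See Appendix A.

### C. Estimator and Controller

The receiver feeds the decoded measurements $\mathbf y^d_t$ to the Kalman filter with intermittent observations, and applies $\mathbf u_t=\mathbf L\hat{\mathbf x}_{t|t}$ with a fixed gain. Its prediction covariance is $\mathbf P_{t|t-1}$.

**Assumption 1 (Nominal stability).** Without an attack, and with i.i.d. Bernoulli$(\bar\delta)$ arrivals independent of $(\mathbf x_0,\mathbf w,\mathbf v,\mathbf e)$,

$$
\sup_t\mathbb E\big[\|\mathbf x_t\|^2+\operatorname{tr}\mathbf P_{t|t-1}\big]<\infty.
$$

### D. Admissible Defences

A *defence* consists of three measurable rules.

- The sensor computes a packet $z_t$, in any standard Borel space, and an energy $E_t$. It may use its measurements and random coins up to slot $t$ and the earlier acknowledgements.
- The decoder computes $\mathbf y^d_t$ from the delivered packets, the arrivals and $\mathbf y_0$. Without an attack, $\mathbf y_t^d=\mathbf y_t$ whenever $\delta_t=1$.
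- The detector may raise an alarm in any slot. It may use the decoder's information, the watermark and its own coins. Alarms do not alter the loop.

**Definition 1 (Admissibility).** A defence is *admissible* if, without an attack:

1. the arrivals are i.i.d. Bernoulli$(\bar\delta)$ and independent of $(\mathbf x_0,\mathbf w,\mathbf v,\mathbf e)$;
2. $\mathbb E[E_t]\le\bar E$ for all $t$.

The first condition gives the states, estimates and inputs exactly the same nominal law as in [1].

### E. Attack Model

In slot $t$, the attacker knows the defence and all signals generated so far, including $z_t$, $E_t$, the watermark and the sensor's coins. It does not know $\delta_t$ or later randomness. It chooses any packet $\bar z_t$, which is delivered in place of $z_t$ if $\delta_t=1$.

Let $t_\Delta$ be the first slot with $\delta_t=1$ and $\|\mathbf y^d_t-\mathbf y_t\|_\infty\ge\Delta$. Instead of the average delay used in [1], we use a deadline that must be met with prescribed confidence.

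**Definition 2 (Optimal delay).** Let $\alpha,\beta,\Delta\in(0,1/2]$. A defence *meets the deadline $n$* if:

1. without an attack, the alarm probability in each slot is at most $\alpha$;
2. under every attack, $\mathbb P\{t_\Delta<\infty,\ \text{no alarm in }[t_\Delta,t_\Delta+n]\}\le\beta$.

The least deadline met by an admissible defence is denoted by $n^\star$.

The first condition gives an average run length to false alarm of at least $1/(2\alpha)$. Put

$$
N=\frac{\log^*(1/\Delta)}{\bar\delta}+\frac{\ln(1/\beta)}{\theta},\qquad
N_0=\frac{\log^*(1/\Delta)}{\bar\delta}+\frac{\ln(1/\beta)}{\theta_0}. \tag{3}
$$

Since $0<\theta\le h(\bar\delta)$, we have $N\le N_0\le2N$.

## III. PROPOSED DEFENCE MECHANISMS

A chain of tags first turns a forged measurement into a disagreement about a short string. The energy is then modulated so that the arrival pattern exposes this disagreement.

Fix a tolerance $0<\xi\le\min\{\bar\delta,\theta_0\}/6$, and set

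$$
\bar n=\lceil4N\rceil,\qquad
\ell=\big\lceil\sqrt{N\ln(N/\alpha)}\,\big\rceil,\qquad
y_{\max}^2=\frac2\alpha\sup_t\mathbb E\|\mathbf y_t\|^2,
$$

where the expectation is nominal. Time is divided into frames of $\ell$ slots.

### A. Tag Chain

Represent a received measurement $\mathbf y$ by $\lfloor\mathbf y/\Delta\rfloor$ if $\|\mathbf y\|_\infty\le y_{\max}$, and by an overflow symbol otherwise. Represent a slot without a reception by a blank. After a reception in slot $t$, the sensor stores the symbols of slots $t-\bar n,\dots,t$ as a string $r_t^0$ of fixed length

$$
b_0=O\big(\bar n\log(2+y_{\max}/\Delta)\big).
$$

The receiver forms $\bar r_t^0$ in the same way from the decoded measurements.

Let $k=\log^*b_0$ and $\lambda=\lceil\log_2(2k\bar n/\beta)\rceil$. Regard a $b$-bit string as the coefficients of a polynomial over the field of size $2^{\lceil\log_2b\rceil+\lambda}$. A *tag* of the string is a field element together with the value of the polynomial there. If the element is uniform, a tag of one string is also valid for a given different string with probability at most $2^{-\lambda}$.

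Let $\tau_t$ be the last reception before slot $t$. The sensor sends

$$
z_t=(\mathbf y_t,r_t^1,\dots,r_t^k,U_t),
$$

where $r_t^j$ is a tag of $r_{\tau_t}^{j-1}$ at a fresh uniform element. Before the first reception, the referenced strings are zero. The length of $r_t^j$ is $b_j=2\lceil\log_2b_{j-1}\rceil+2\lambda$. The random mask $U_t$ is specified next. Bars denote the values read by the receiver, with malformed packets replaced by a default packet.

### B. Energy Code

Choose $a'\in(\bar\delta,a]$ such that $\bar\delta/a'=K_1/K$ for integers $K_1,K$, and

$$
\theta':=h(\bar\delta)-\frac{\bar\delta}{a'}h(a')\ge\theta-\xi/4.
$$

Each mask is a fresh uniform element of $\mathbb Z_K^\ell$. The *header* of a frame is the pair $(r,U)=(r^k_s,U_s)$, where $s$ is the last reception in the preceding frame. A frame without a header uses the constant energy $E_0$.

Let $F(r,d)\in\mathbb Z_K$ be a public table indexed by $r\in\{0,1\}^{b_k}$ and binary words $d$ of length $|d|<\ell$. Let $P_0(d)$ be the probability of $d$ under i.i.d. Bernoulli$(\bar\delta)$ arrivals.

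We define the code, and the probability $P_{r,U}(d)$ that it produces the prefix $d$, recursively. After the arrivals $d$ within a frame, the sensor uses the arrival probability

$$
q_{r,U}(d)=
\begin{cases}
\bar\delta,&P_{r,U}(d)^2>P_0(d),\\[2pt]
a'\,\mathbf 1\big\{(U(|d|+1)+F(r,d))\bmod K<K_1\big\},&\text{otherwise}.
\end{cases}\tag{4}
$$

Slots of the second kind are called *active*. The first case suspends modulation when the observed prefix has become too predictable from the header. It prevents the attacker from gaining much by choosing a false header that imitates the true one along a few likely patterns.

**Lemma 2 (Energy code).** *Let $c_0=1/\min\{\bar\delta,1-\bar\delta\}$.*

*(i) There is a table $F$ such that, for all $r\ne r'$ and all $U,U'$,*

$$
\sum_{|d|=\ell}\frac{P_{r,U}(d)P_{r',U'}(d)}{P_0(d)}\le\Omega:=3c_0^2\ell\,(1+2b_k+2\ell\ln K). \tag{5}
$$

*(ii) Fix any $F$ and $r$, let $U$ be uniform, and draw $d\in\{0,1\}^\ell$ from $P_{r,U}$. For large $\ell$,*

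$$
P_{r,U}(d)\ge e^{\ell(\theta_0-\xi)}P_0(d) \tag{6}
$$

*except with probability $e^{-c\ell}$, where $c>0$ does not depend on $F$, $r$ or $\ell$.*

*Proof:* See Appendix B.

We fix a table satisfying (5). Its existence is proved by random coding, and we make no claim of computational efficiency.

### C. Hypothesis Testing Framework

The receiver raises an alarm when any of the following occurs.

- **(T1)** A decoded measurement has $\|\mathbf y_t^d\|_\infty>y_{\max}$.
- **(T2)** A delivered $\bar r_t^j$ is not a valid tag of $\bar r_{\tau_t}^{j-1}$.
- **(T3)** A frame ends with fewer than $(\bar\delta-\xi)\ell$ receptions.
- **(T4)** A frame with a header ends, and its pattern violates (6) for the received header $(\bar r,\bar U)$.

## IV. STATISTICAL PERFORMANCE ANALYSIS

The plant, the controller, $\bar\delta$ and $\bar E>E_0$ are fixed, while $(\alpha,\beta,\Delta)$ varies along a sequence.

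### A. Bounds on the Detection Delay

**Theorem 1 (Achievable delay).** *Let Assumption 1 hold. If $N\to\infty$ and $\ln(1/\alpha)=o(N)$, then*

$$
n^\star\le(1+o(1))N_0.
$$

*Proof:* See Appendix C.

**Theorem 2 (Lower bound).** *Let Assumption 1 hold. If $\Delta\to0$, $\alpha N\to0$ and $\ln^5(1/\beta)\le\ln(1/\Delta)$, then*

$$
n^\star\ge(1-o(1))N.
$$

*This remains true if attacks must start in any one prescribed slot.*

*Proof:* See Appendix D.

**Corollary 1 (Optimal delay).** *Under the conditions of both theorems, if $\theta\le h(\bar\delta)/2$, then $n^\star=(1+o(1))N$.*

The choice $\alpha=N^{-2}$ satisfies both false-alarm conditions. The restriction on $\beta$ allows either term of $N$ to dominate. Neither the plant nor the watermark covariance affects the first-order delay.

**Remark 1 (Constant energy).** If $\bar E=E_0$, strict convexity of $-\ln(1-q)$ forces $q_t=\bar\delta$. The variable $S$ in Appendix D then vanishes. By (D.5), some attack escapes detection with probability tending to one whenever $n\to\infty$, $n\alpha\to0$ and $n^4=o(\ln(1/\Delta))$. This applies to the scheme of [1] when it faces our stronger attacker.

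### B. Dependence on Transmission Energy

**Corollary 2.** *Write $\bar E=E_0+\eta$. As $\eta\to0$,*

$$
\theta\sim\frac{E_0}{e^{E_0}-1-E_0}\,\eta.
$$

*For fixed $0<\eta\le1-\ln2$, the capacity $\theta$ is strictly decreasing in $E_0$ on the range $\bar\delta>1/2$.*

*Proof:* See Appendix A.

**Remark 2 (Critical event).** For an eavesdropper with an independent channel of equal quality, [1] gives the mean time to the critical event as $\mathbb E[t_c]=1/(\bar\delta(1-\bar\delta))$. Our defence has the same limiting value as $\ell\to\infty$. Indeed, its first frame has constant energy, and every later slot is critical with conditional probability at least $\bar\delta(1-a')$. In the range of Corollary 2, lowering $E_0$ therefore reduces both this time and the second term of $N$. Only the $\log^*$ term increases. We do not analyse what the tags would reveal if they were combined with a secrecy code.

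## V. NUMERICAL RESULTS

The table evaluates (2) at the five operating points of [1], with surplus $\eta=0.25$. The entries are first-order constants, not simulated delays.

| $\bar\delta$ | $E_0$ | $a$ | $\theta$ | $h(\bar\delta)/2$ | $1/\theta$ | $\mathbb E[t_c]$ |
|---|---|---|---|---|---|---|
| 0.76 | 1.43 | 0.845 | 0.163 | 0.276 | 6.1 | 5.5 |
| 0.80 | 1.61 | 0.867 | 0.138 | 0.250 | 7.3 | 6.3 |
| 0.85 | 1.90 | 0.896 | 0.106 | 0.211 | 9.4 | 7.8 |
| 0.90 | 2.30 | 0.928 | 0.074 | 0.163 | 13.5 | 11.1 |
| 0.95 | 3.00 | 0.963 | 0.041 | 0.099 | 24.2 | 21.1 |

Every row satisfies the budget condition of Corollary 1. At $\bar\delta=0.8$, that condition holds up to a surplus of about 35% of $E_0$.

## VI. CONCLUSIONS

If the attacker cannot influence packet arrivals, any positive energy surplus permits keyless detection of arbitrary forgeries of a prescribed size at no nominal control cost. In the regime of Corollary 1, the optimal delay is the sum of an iterated logarithm of the precision and a capacity term. For $\theta>h(\bar\delta)/2$, we have determined the delay only within a factor of two. Attackers who can also jam or add energy are outside our model.

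## VII. APPENDIX

### A. Proofs of Lemma 1 and Corollary 2

The function $c(q)=-\ln(1-q)/q$ increases from $1$ to $\infty$ on $(0,1)$, so $a$ is well defined. Define $\psi$ by $\psi(c(q))=h(q)/q$. With $E=-\ln(1-q)$,

$$
\Big(\frac{h(q)}q\Big)'=-\frac E{q^2},\qquad c'(q)=\frac{e^E-1-E}{q^2},\qquad \psi'(c(q))=-\frac{E}{e^E-1-E}.
$$

The last expression is negative and strictly increasing in $E$. Hence $\psi$ is decreasing and strictly convex. Jensen's inequality, under the law weighted by $q/\bar\delta$, gives

$$
\mathbb E[h(q)]\ge\bar\delta\,\psi(\bar E/\bar\delta)=\bar\delta\,h(a)/a.
$$

Since $\mathbb E[D(q)]=h(\bar\delta)-\mathbb E[h(q)]$, the inequality of Lemma 1 follows. The equality case follows by substitution.

For Corollary 2, write

$$
\theta=\int_0^\eta\Big|\psi'\Big(\frac{E_0+s}{1-e^{-E_0}}\Big)\Big|\,ds.
$$

This gives the limit as $\eta\to0$. The derivative of the argument of $\psi'$ with respect to $E_0$ has the sign of $e^{E_0}-1-E_0-s$. It is positive for $E_0>\ln2$ and $s\le1-\ln2$. Since $|\psi'|$ is strictly decreasing, so is $\theta$. ∎

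### B. Proof of Lemma 2

*Part (i).* An inactive slot cannot increase $P_{r,U}(d)^2/P_0(d)$. An active slot starts with this ratio at most $1$ and multiplies it by at most $c_0$. The ratio is therefore always at most $c_0$.

Fix $r\ne r'$ and $U,U'$, and define

$$
\chi(d)=\frac{P_{r,U}(d)P_{r',U'}(d)}{P_0(d)}\le c_0,\qquad \Omega_j=\sum_{|d|=j}\chi(d).
$$

Then $\Omega_0=1$ and $\Omega_{j+1}=\sum_{|d|=j}\chi(d)\zeta_d$, where, with $q=q_{r,U}(d)$ and $q'=q_{r',U'}(d)$,

$$
\zeta_d=\frac{qq'}{\bar\delta}+\frac{(1-q)(1-q')}{1-\bar\delta}\in[0,c_0].
$$

Draw the entries of $F$ independently and uniformly, and condition on those indexed by words shorter than $j$. This fixes the weights $\chi(d)$ at depth $j$ and determines which slots are active there. Since $r\ne r'$, all the $q$ and $q'$ at this depth are conditionally independent with mean $\bar\delta$. Thus the $\zeta_d$ are conditionally independent with mean $1$.

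For $0<s\le c_0^{-2}$, the inequality $e^x\le1+x+x^2$ on $[0,1]$ bounds the conditional mean of $e^{s\chi(d)\zeta_d}$ by $e^{s(1+sc_0^2)\chi(d)}$. Consequently,

$$
\mathbb E[e^{s\Omega_{j+1}}]\le\mathbb E[e^{s(1+sc_0^2)\Omega_j}].
$$

Iterate downwards from depth $\ell$, starting with $s=1/(3c_0^2\ell)$. While the parameter is at most $1/(c_0^2\ell)$, each step multiplies it by at most $1+1/\ell$. Since $(1+1/\ell)^\ell<3$, it stays in that range. Hence

$$
\mathbb E\big[e^{\Omega_\ell/(3c_0^2\ell)}\big]\le e.
$$

Sum this over the at most $2^{2b_k}K^{2\ell}$ choices of $(r,U,r',U')$. For some $F$, the sum is at most $e\,2^{2b_k}K^{2\ell}$. Taking logarithms of each term gives (5).

*Part (ii).* Let $d_j$ be the prefix of length $j$, and let $L_j=\ln(P_{r,U}(d_j)/P_0(d_j))$. Reveal the coordinates of $U$ one slot at a time. Each arrival is then conditionally Bernoulli$(\bar\delta)$. The increments of $L_j$ are bounded, have conditional mean $\theta'$ in active slots, and vanish in inactive slots.

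Let $a_j$ count the active slots among the first $j$. By the Azuma–Hoeffding inequality and a union bound, except with probability $e^{-c\ell}$, all $j\le\ell$ satisfy

$$
|L_j-\theta'a_j|\le\xi\ell/8,\qquad -\ln P_0(d_j)\ge jh(\bar\delta)-\xi\ell/8.
$$

If all slots are active, (6) follows. Otherwise, let $j+1$ be the last inactive slot. By (4),

$$
L_j>-\tfrac12\ln P_0(d_j)\ge\tfrac12jh(\bar\delta)-\xi\ell/16.
$$

Also $L_\ell-L_j\ge\theta'(\ell-j-1)-\xi\ell/4$. Therefore

$$
L_\ell\ge(\ell-1)(\theta_0-\xi/4)-\xi\ell/2\ge\ell(\theta_0-\xi)
$$

for large $\ell$. ∎

### C. Proof of Theorem 1

*Step 1 (parameters).* The hypotheses give $\ell=o(N)$ and $\ln(N/\alpha)=o(\ell)$. Eventually $b_0\le\max\{N,1/\Delta\}^3$, so

$$
k\le\log^*(1/\Delta)+o(N),\qquad\lambda=O(N).
$$

Let $x_0=b_0$ and $x_{j+1}=\log_2x_j$. We claim that $b_j\le2x_j+8\lambda$ for $j\le k$. For $j<k$ we have $x_j>1$, and $\lambda\ge2$, so the induction step is

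$$
b_{j+1}\le2x_{j+1}+2\log_2(2+8\lambda)+2+2\lambda\le2x_{j+1}+8\lambda.
$$

Thus $b_k\le2+8\lambda=O(N)$. It follows that $\Omega=O(N^2)$, and eventually $\Omega\le e^{\xi\ell}$.

*Step 2 (admissibility and false alarms).* Consider position $i$ of a frame under nominal operation. The $i$th coordinates of the masks drawn in the preceding frame have not yet affected any energy or arrival. Condition on $(\mathbf x_0,\mathbf w,\mathbf v,\mathbf e)$ and on all earlier tags, energies and arrivals. The header's coordinate $U(i)$ is still uniform.

By (4), $\delta_t$ is therefore conditionally Bernoulli$(\bar\delta)$. The conditional mean energy is either $E_0$ or $-(\bar\delta/a')\ln(1-a')$, and both are at most $\bar E$. The defence is admissible.

In any slot, (T1) has probability at most $\alpha/2$ by Markov's inequality, and (T2) never occurs. By Hoeffding's inequality and Lemma 2(ii), (T3) and (T4) have probabilities exponentially small in $\ell$. Their sum is eventually at most $\alpha/2$.

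*Step 3 (propagation of a forgery).* Set

$$
f_1=\Big\lceil\frac{k}{(\bar\delta-\xi)\ell}\Big\rceil,\qquad
f_2=\Big\lceil\frac{\ln(2/\beta)}{(\theta_0-2\xi)\ell}\Big\rceil,\qquad n=(1+f_1+f_2)\ell.
$$

Then

$$
n\le\frac{\log^*(1/\Delta)}{\bar\delta-\xi}+\frac{\ln(1/\beta)}{\theta_0-2\xi}+o(N), \tag{C.1}
$$

which is eventually at most $\bar n$. Fix an attack and condition on the history up to $t_\Delta<\infty$.

Say that a *collision* occurs at $(t,j)$ if $r_{\tau_t}^{j-1}\ne\bar r_{\tau_t}^{j-1}$ but the sensor's tag $r_t^j$ is valid for both strings. Both strings are fixed before that tag is drawn. The probability of a collision in $(t_\Delta,t_\Delta+n]$ is thus at most $k\bar n2^{-\lambda}\le\beta/2$.

Suppose there is no such collision and no alarm in $[t_\Delta,t_\Delta+n]$. Since (T1) does not occur, the true and decoded symbols of slot $t_\Delta$ differ. Hence $r_t^0\ne\bar r_t^0$ at every reception in this interval.

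Since (T2) does not occur, a disagreement at level $j-1$ produces a disagreement at level $j$ at the next reception. Therefore $r_t^k\ne\bar r_t^k$ at the $k$th reception after $t_\Delta$ and at all later receptions in the interval.

*Step 4 (detection).* The interval $(t_\Delta,t_\Delta+n]$ contains $f_1+f_2$ complete frames. Since (T3) does not occur, each contains a reception, and the first $f_1$ contain at least $k$. Each of the next $f_2$ frames thus has headers with $r\ne\bar r$.

Both headers are fixed before their frame starts. Whatever the attacker does during the frame, its pattern has conditional law $P_{r,U}$. Given any past with $r\ne\bar r$, the probability of avoiding (T4) is at most

$$
e^{-\ell(\theta_0-\xi)}\sum_{|d|=\ell}P_{r,U}(d)\frac{P_{\bar r,\bar U}(d)}{P_0(d)}\le e^{-\ell(\theta_0-2\xi)},
$$

by Markov's inequality and (5). Successive conditioning bounds the probability of having neither a collision nor an alarm by $e^{-f_2\ell(\theta_0-2\xi)}\le\beta/2$.

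The defence therefore meets the deadline $n$. Letting $\xi\downarrow0$ in (C.1) proves the theorem. ∎

### D. Proof of Theorem 2

Suppose that, along a subsequence, admissible defences meet the deadline $n=\lfloor(1-\kappa)N\rfloor$ for a fixed $\kappa\in(0,1)$. Then

$$
n\to\infty,\qquad n\alpha\to0,\qquad n^4=o(\ln(1/\Delta)).
$$

Steps 1–5 use no other relation between the parameters. Fix the starting slot $\nu$. Let $\mathcal H$ contain all measurements, packets, arrivals and watermarks before $\nu$. The symbols $\mathbb P$ and $\mathbb E$ refer to nominal operation.

The attack will replace the true record by a resampled one with the same finite labels. The labels keep the measurements almost unchanged, and they make the two records predict almost the same future for about $\log^*(1/\Delta)$ receptions.

*Step 1 (smoothness of the plant).* Write $\mathbf e_t=\boldsymbol\Sigma_e^{1/2}\varepsilon_t$ with $\varepsilon_t$ standard Gaussian. Fix $\mathcal H$ and an arrival pattern on $[\nu,s]$. Let $f_s(\varepsilon,y\mid y')$ be the density of the watermarks and measurements in these slots when the receiver's filter is fed the fixed sequence $y'$. Let $\bar f_s(y\mid y')$ be its integral over $\varepsilon$.

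Given all earlier measurements and inputs, $\mathbf y_t$ is Gaussian. Its mean is the prediction of the lossless Kalman filter, and its covariance is deterministic and at least $\mathbf R$. Hence

$$
f_s\propto e^{-\frac12\|\varepsilon\|^2-\frac12\|g-J\varepsilon\|^2},\qquad
\bar f_s\propto e^{-\frac12g^\top(I+JJ^\top)^{-1}g}.
$$

Here $g$ is affine in $(y,y')$, while $J$ and the normalising constants do not depend on $(\varepsilon,y,y')$.

In closed loop, the joint law given $\mathcal H$ is a product of causal kernels. These form three factors:

- $f_s$, with $y'$ equal to the decoded measurements;
- the kernels of the sensor and the channel;
- the kernels of the attacker, if present.

The second factor involves only the true measurements, the true packets and the arrivals, because the sensor observes nothing else.

Call $\mathcal H$ *good* if $\mathbf P_{\nu|\nu-1}$, $\hat{\mathbf x}_{\nu|\nu-1}$ and $\mathbb E[\mathbf x_\nu\mid\mathcal H]$ have norm at most $n$. By Assumption 1, this has probability $1-o(1)$, uniformly in $\nu$.

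For good $\mathcal H$ and $s\le\nu+2n$, the covariances and gains of both filters have norm $e^{O(n)}$. The coefficients of $g$ and $J$ are therefore at most $e^{O(n^2)}$ in absolute value. Put $\rho=e^{-n^3}$. If all entries of $\varepsilon,y,y'$ lie in $[-n,n]$, then changing those of $y,y'$ by at most $\rho$ changes $\ln f_s$ and $\ln\bar f_s$ by at most

$$
\omega=e^{-n^3+O(n^2)}. \tag{D.1}
$$

*Step 2 (labels).* Let $t_0<t_1<\cdots$ be the receptions from slot $\nu$ on, and put $t_{-1}=\nu-1$. Block $i$ consists of the slots $(t_{i-1},t_i]$, and $V_i$ is the list of its measurements and packets. Let $m=\lceil\bar\delta n+n^{2/3}\rceil$ and $V=V_{0:m}$.

Divide $[-n,n]^p$ into $\lceil2n/\rho\rceil^p$ equal cubes, called cells. If block $i$ has at most $n$ slots and all its measurements lie in $[-n,n]^p$, let $X_i$ list their cells. Otherwise put $X_i=\bot$. The alphabet of $X_i$ has size $A_*$, with $n^2\le A_*\le e^{O(n^4)}$. Define

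$$
\mathcal G=\{\mathcal H\text{ good},\ X_0,\dots,X_m\ne\bot,\ t_0+n\le t_m\le\nu+2n\}.
$$

This event is determined by $(\mathcal H,X_{0:m})$. The block lengths are i.i.d. geometric and the measurements have bounded second moments. Chebyshev's inequality and a union bound give $\mathbb P(\mathcal G)\to1$.

In this proof, let

$$
k=\min\big\{m,\ (\log^*(1/\Delta)-\log^*(A_*^3)-1)^+\big\}.
$$

We define labels $W_i$, with alphabet sizes $A_i$, backwards. For $k\le i\le m$, put $W_i=X_i$ and $A_i=A_*$. For $i<k$, put $W_i=(X_i,T_i)$, where $T_i$ is the vector

$$
\big(\mathbb P\{W_{i+1}=w\mid\mathcal H,V_{0:i}\}\big)_w
$$

with each entry rounded up to a multiple of $1/(n^2A_{i+1})$. The entries of $T_i$ sum to at most $1+n^{-2}$. Each $W_i$ is a function of $(\mathcal H,V_{0:i})$.

For $i<k$, we may take $A_i=A_*(n^2A_{i+1}+1)^{A_{i+1}}$. For large $n$, this gives $A_i^3\le2^{A_{i+1}^3}$. If $k>0$, then

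$$
\log^*(A_0^3)\le k+\log^*(A_*^3)<\log^*(1/\Delta).
$$

If $k=0$, then $\ln A_0=O(n^4)=o(\ln(1/\Delta))$. In either case,

$$
A_0\le\Delta^{-1/3}. \tag{D.2}
$$

*Step 3 (the attack).* The attacker builds a false record $V'$. In each slot of block $i\le m$, it computes the label $w$ that the true block would have if the current packet arrived. It draws a candidate from the nominal kernel

$$
\mathbb P\{V_i\in\cdot\mid\mathcal H,\ V_{0:i-1}=V'_{0:i-1},\ W_i=w\}
$$

and sends the candidate's last packet. If the packet arrives, the candidate becomes $V_i'$. Otherwise it is discarded.

If $w$ has zero probability given the false past, the attacker sends an arbitrary packet, and we say that the attack *aborts* if that packet arrives. The attack is causal and does not use the watermarks from slot $\nu$ on.

Unless the attack aborts, $V'$ and $V$ have the same labels. Moreover, the law of $V'$ is then absolutely continuous with respect to the nominal law, so the decoder outputs the measurements of $V'$.

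The first forgery is rarely smaller than $\Delta$. Block $0$ is unaffected by the attack, and $V_0,V_0'$ are i.i.d. given $(\mathcal H,W_0)$. Since $\mathbf v_t$ has a bounded density, every cube $\mathcal C$ of side $2\Delta$ satisfies

$$
\mathbb P\{\mathbf y_{t_0}\in\mathcal C\mid\mathcal H\}\le\sum_{t\ge\nu}\mathbb P\{t_0\ge t,\ \mathbf y_t\in\mathcal C\mid\mathcal H\}
\le O(\Delta^p)\,\mathbb E[t_0-\nu+1\mid\mathcal H].
$$

Each value of $W_0$ contributes at most this amount to the conditional probability that the two last measurements are within $\Delta$. Summing over these values and averaging over $\mathcal H$, we obtain from (D.2) that under the attack

$$
\Pr\{t_\Delta\ne t_0\}=O(A_0\Delta^p)=O(\Delta^{2/3}). \tag{D.3}
$$

*Step 4 (removal of the feedback).* Define an auxiliary law $\mathbb Q$ as follows. Draw $(\mathcal H,V)$ nominally, generate $V'$ by the attacker's kernels, and draw $\varepsilon$ from its nominal conditional law given the record $(\mathcal H,V')$. From now on, all attack measures are restricted to the event that the attack does not abort.

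Let $y,y'$ be the measurements in $V,V'$. On $\mathcal G$, the two records have the same arrival pattern and $\|y-y'\|_\infty\le\rho$. Compare the true law under attack with $\mathbb Q$. The sensor, channel and attacker kernels cancel. By (D.1), on $\mathcal G\cap\{\|\varepsilon\|_\infty\le n\}$ the density ratio is

$$
\frac{f_{t_m}(\varepsilon,y\mid y')}{f_{t_m}(\varepsilon,y'\mid y')}\cdot
\frac{\bar f_{t_m}(y'\mid y')}{\bar f_{t_m}(y\mid y)}\ge e^{-2\omega}.
$$

Under $\mathbb Q$, the record $V'$ depends on $V$ only through the labels. Multiplying the attacker's kernels shows that the $\mathbb Q$-law of $(\mathcal H,V',\varepsilon)$ has the following density with respect to the nominal law of $(\mathcal H,V,\varepsilon)$:

$$
\Lambda=\frac{\mathbb P(W_{0:m}\mid\mathcal H)}{\prod_{i=0}^m\mathbb P(W_i\mid\mathcal H,V_{0:i-1})}.
$$

*Step 5 (probability of escape).* For $i>k$, let $\pi_i$ be the law that $X_i$ would have, given $(\mathcal H,V_{0:i-1})$, if the arrivals of block $i$ were fresh Bernoulli$(\bar\delta)$ variables. It depends on the earlier blocks only through their lengths and measurements. Set

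$$
S=\sum_{i=k+1}^m\ln\frac{\mathbb P(X_i\mid\mathcal H,V_{0:i-1})}{\pi_i(X_i)}.
$$

Define sub-probability kernels $R_i$, depending only on $(\mathcal H,W_{0:i-1})$, as follows.

- $R_0$ is the law of $W_0$ given $\mathcal H$.
- For $1\le i\le k$, $R_i=T_{i-1}/(1+n^{-2})$.
- For $i>k$, $R_i$ is $\pi_i$ with the measurements of blocks $0,\dots,i-1$ moved to the centres of their cells. It is an arbitrary fixed law if an earlier $X_j$ equals $\bot$.

On $\mathcal G$, the number $\pi_i(X_i)$ is the geometric probability of the block length, multiplied by the integral of $\bar f_{t_i}(y\mid y)/\bar f_{t_{i-1}}(y\mid y)$ over the cells of block $i$. Hence (D.1) gives $R_i(X_i)\ge e^{-2\omega}\pi_i(X_i)$ for $i>k$.

Let $Y=\prod_{i=0}^mR_i(W_i)/\mathbb P(W_{0:m}\mid\mathcal H)$. Then $\mathbb E[Y]\le1$. Since the entries of $T_i$ were rounded up, on $\mathcal G$ we have

$$
\Lambda\ge(1+n^{-2})^{-m}e^{-2m\omega}\,\frac{e^{-S}}Y=(1-o(1))\frac{e^{-S}}Y. \tag{D.4}
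$$

Adjoin the detector's independent coins to all the laws. For $s\ge0$, let

$$
\mathcal B=\mathcal G\cap\{\|\varepsilon\|_\infty\le n\}\cap\{S\le s\}\cap\{\text{no alarm in }[\nu,t_m]\}.
$$

Since $(2n+1)\alpha\to0$, we have $\mathbb P(\mathcal B)\ge\mathbb P\{S\le s\}-o(1)$. The Cauchy–Schwarz inequality gives $\mathbb E[\mathbf 1_{\mathcal B}/Y]\ge\mathbb P(\mathcal B)^2$.

If the false record lies in $\mathcal B$ and $t_\Delta=t_0$, the defence misses its deadline. Combining (D.3), Step 4 and (D.4), the probability of a miss is at least

$$
(1-o(1))\,e^{-s}\big[(\mathbb P\{S\le s\}-o(1))^+\big]^2-O(\Delta^{2/3}). \tag{D.5}
$$

*Step 6 (energy constraint).* The conditional mean of the $i$th term of $S$ is a KLD. By data processing, it is at most the KLD between the corresponding laws of the measurements and arrivals in block $i$.

Under both laws, each measurement has the conditional density $\bar f_t(y\mid y)/\bar f_{t-1}(y\mid y)$. Only the arrivals contribute to the chain rule. Convexity of $D$ therefore gives

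$$
\mathbb E[S]\le\mathbb E\Big[\sum_{t=t_k+1}^{t_m}D(q_t)\Big].
$$

Admissibility and Lemma 1 give $\mathbb E[D(q_t)]\le\theta$ for each fixed $t$. The function $D$ is bounded, and $\mathbb E|t_i-\nu-i/\bar\delta|=O(\sqrt n)$ for $i\le m$. Replacing the random limits of the sum by $\nu+k/\bar\delta$ and $\nu+m/\bar\delta$ thus changes its mean by $O(\sqrt n)$.

Successive conditioning gives $\mathbb E[e^{-S}]\le1$, so the negative part of $S$ has mean at most $1$. Hence $\mathbb E[S^+]\le\mu$ for some $\mu\ge1$ with

$$
\mu=\theta\,\frac{m-k}{\bar\delta}+O(\sqrt n). \tag{D.6}
$$

*Step 7 (conclusion).* The hypothesis on $\beta$ implies $\Delta^{2/3}=o(\beta)$. If $k=m$, then $S=0$, and (D.5) with $s=0$ gives $\beta\ge1-o(1)$. This is impossible for large $n$. Thus eventually $k<m$, and the definition of $k$ gives

$$
k\ge\log^*(1/\Delta)-o(n).
$$

Take $s=(1+\kappa)\mu$. Markov's inequality gives $\mathbb P\{S\le s\}\ge\kappa/(1+\kappa)$. By (D.5) and (D.6),

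$$
\ln(1/\beta)\le(1+\kappa)\,\theta\Big(n-\frac{\log^*(1/\Delta)}{\bar\delta}\Big)+o(n).
$$

It follows that $N\le(1+\kappa)n+o(n)\le(1-\kappa^2+o(1))N$, a contradiction. A defence that meets one deadline also meets every later one, so $n^\star\ge(1-o(1))N$. ∎
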